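# A Scalar Proof of the Generalization Error and Optimal Temperature of Approximate Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Demir and Doğan (2026) obtained a closed form for the in-context generalization error of approximate softmax attention under distribution shift, and deduced an optimal attention temperature. Their derivation evaluates three matrix-valued expectations using a fourth-moment lemma for sample covariance matrices. We give a shorter proof with no random matrices. Once the task and the query are fixed, each demonstration contributes two Gaussian scalars, a value and a score, and the closed form follows from the first two moments of their product. The argument covers the same means, covariances and weights as the original. It also bounds the terms that the original discards. The formula is asymptotically exact at all growth rates for the reduced predictor used in the original calculation. For the full attention layer, it is asymptotically exact when the dimension $d$ and prompt length $l$ satisfy $d=o(l^2)$, and an example shows that this condition cannot be relaxed.

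## 1. Introduction

A pretrained Transformer (Vaswani et al., 2017) can solve a new task from demonstrations placed in its prompt (Brown et al., 2020). This ability, called in-context learning (ICL), may deteriorate when the test data differ from the pretraining data (Zhang et al., 2024). One inexpensive response is to change the *attention temperature* $\tau$, the number by which attention scores are divided.

Demir and Doğan (2026) quantify this response for linear regression and a first-order approximation of softmax. Their main result (Theorem 4.2 there) expresses the generalization error as an explicit quadratic in $1/\tau$, and their Theorem 4.3 minimizes it. The proof, in their Appendices E, G and H, expands the prediction in block matrices and averages over the query and the task first. What remains is three expectations involving products of random matrices, each evaluated through a matrix fourth-moment lemma.

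**This work ---** We average over the demonstrations first. With the task and query fixed, the leading part of the prediction is a sum of independent products $\xi_i\eta_i$ of Gaussian scalars. Its conditional mean and second moment take one line each. They turn out to share a factor $1-1/l$, and the remaining averages need only second moments of the task and the query.

The original theorem is written as an equality under $l,d\to\infty$, with no error term. It is not an identity at finite size, so we also determine in what sense it holds.

**Contributions ---**

1. We replace the block expansion, the matrix lemma and its three applications by one scalar computation (Appendix A.1).
2. We bound all neglected terms, uniformly over temperatures bounded away from zero (Appendices A.2 and A.3). This completes the proof and transfers the optimal temperature to the true error.
3. Separately from that proof, we show that the formula can fail whenever $d/l^2\not\to0$ (Appendix D).

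**Notation ---** We write $\|\cdot\|$ for the Euclidean or spectral norm. For scalars $z_1,\dots,z_l$, we put $\bar z:=\frac1l\sum_{i\le l}z_i$. Throughout, $\theta:=1-1/l$.

## 2. Related work

**Theory of in-context learning ---** Garg et al. (2022) introduced regression as a test case for ICL. Zhang et al. (2024) use the block parametrization adopted below, and split the error of trained linear attention into bias and variance terms. Wu et al. (2024, Theorem 3.1) compute the exact risk of a restricted linear attention model with centered inputs and a centered isotropic task prior. In that special case, with $v_{21}=0$, our identity (8) is equivalent to their formula. For the theorem of Demir and Doğan, we know of no earlier proof other than their own.

**Linear vs. softmax attention ---** He et al. (2025) relate multi-head softmax attention, with the query masked from the keys, to a debiased gradient step. Boursier and Boyer (2025) and Xu and Fang (2026) show that softmax attention acts through the token covariance on long prompts. Conditioning on the query is a familiar device in this literature (Chen et al., 2024). Yang (2026) likewise treats a fixed query first and its own key afterwards. We use these ideas but none of these results.

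**Attention temperature ---** Vaswani et al. (2017) scale scores by the square root of the key dimension, and Veličković et al. (2024) adapt the scale at inference. The error formula and the optimal temperature below are due to Demir and Doğan (2026). Our contribution is the proof, the error bounds and the range of validity.

## 3. Setting

We use the model and assumptions of Demir and Doğan (2026).

### 3.1. In-context learning for linear regression

At test time, draw independently

$$
w\sim\mathcal N(\mu_w,\Sigma_w),\qquad x_i\sim\mathcal N(\mu_x,\Sigma_x),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2)\qquad(1\le i\le l),
$$

with $w,x_i\in\mathbb R^d$, and set $y_i=w^Tx_i+\epsilon_i$. The prompt $Z\in\mathbb R^{(d+1)\times l}$ has columns $(x_i,y_i)$ for $i<l$ and last column $(x_l,0)$.

**Assumption 3.1 (Bounded data).** For constants $c_1,c_2,c_3>0$, both means have norm at most $c_1$, and both covariances have spectrum in $[c_2,c_3]$.

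**Assumption 3.2 (High dimensions).** Limits are taken as $l,d\to\infty$.

### 3.2. Approximate softmax attention

The layer uses the first-order expansion of softmax at the origin:

$$
\widehat{\operatorname{softmax}}(s)_i=\frac{1+s_i-\bar s}{l}.
$$

The prediction $\hat y$ is the bottom-right entry of $Z+VZ\,\widehat{\operatorname{softmax}}(Z^TMZ/\tau)$, where the map acts on each column and

$$
V=\begin{bmatrix}*&*\\ v_{21}^T&v_{22}\end{bmatrix},\qquad
M=\begin{bmatrix}M_{11}&*\\ m_{21}^T&*\end{bmatrix}.
$$

The weights are fixed and need not be adapted to the test distribution. Assumption 4.1 below sets $m_{21}=0$, so that

$$
\hat y=\frac1l\sum_{i\le l}u_i(1+s_i-\bar s),\qquad
u_i=v_{21}^Tx_i+v_{22}Z_{d+1,i},\qquad s_i=\frac{x_i^TM_{11}x_l}{\tau}.
$$

### 3.3. Reparametrization by values and scores

Put

$$
q:=x_l,\qquad a:=v_{21}+v_{22}w,\qquad b:=M_{11}q/\tau .
$$

Center the values and scores by setting $\xi_i:=u_i-a^T\mu_x$ and $\eta_i:=b^T(x_i-\mu_x)$. Explicitly,

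$$
\xi_i=a^T(x_i-\mu_x)+v_{22}\epsilon_i\quad(i<l),\qquad
\xi_l=v_{21}^T(q-\mu_x)-v_{22}w^T\mu_x .
$$

Since the attention weights sum to one, $\hat y=\tilde y+R$, where

$$
\tilde y:=\frac1l\sum_{i<l}\xi_i\eta_i,\qquad
R:=a^T\mu_x+\bar\xi+\frac{\xi_l\eta_l}{l}-\bar\xi\,\bar\eta. \tag{1}
$$

We call $\tilde y$ the *reduced predictor*. It is the predictor whose error the original proof evaluates. That proof drops the intercept and the query's own term, and treats the empirically centered inputs as independent $\mathcal N(0,\Sigma_x)$ vectors that are independent of the query. These steps amount to discarding $R$.

### 3.4. Evaluating generalization performance

The generalization errors of the full and reduced predictors are

$$
\mathcal G(\tau):=\mathbb E(y_l-\hat y)^2,\qquad
\tilde{\mathcal G}(\tau):=\mathbb E(y_l-\tilde y)^2 .
$$

## 4. Theoretical results

We first state the error formula, then minimize it, and finally examine its range of validity.

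### 4.1. In-context learning performance

**Assumption 4.1.** For a constant $c>0$,

$$
\|M_{11}\|\le cd,\qquad m_{21}=0,\qquad \|v_{21}\|\le\frac{c}{dl},\qquad |v_{22}|\le\frac cd .
$$

Define

$$
\begin{aligned}
A&:=\Sigma_x+\mu_x\mu_x^T,\qquad B:=\Sigma_w+\mu_w\mu_w^T,\\
\hat B&:=v_{22}\mu_wv_{21}^T+v_{22}v_{21}\mu_w^T+v_{22}^2B,\\
F_1&:=\Big(\Sigma_x\hat B+\tfrac1l\big(v_{22}^2\sigma^2+\operatorname{Tr}(\hat B\Sigma_x)\big)I\Big)\Sigma_x,\\
F_2&:=(\mu_wv_{21}^T+v_{22}B)\Sigma_x .
\end{aligned}
$$

The closed form of Demir and Doğan is

$$
\mathcal G_0(\tau):=\frac{P}{\tau^2}-\frac{N}{\tau}+\operatorname{Tr}(AB)+\sigma^2, \tag{2}
$$

where $P:=\operatorname{Tr}(AM_{11}^TF_1M_{11})$ and $N:=\operatorname{Tr}\big(A(F_2M_{11}+M_{11}^TF_2^T)\big)$.

**Theorem 4.2 (Generalization error).** *Let Assumptions 3.1 and 4.1 hold, and fix $\tau_0>0$. There are constants $C,l_0$, depending only on $c,c_1,c_2,c_3,\tau_0$, such that for all $l\ge l_0$, $d\ge1$, $\sigma\ge0$ and $\tau\ge\tau_0$,*

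$$
|\tilde{\mathcal G}-\mathcal G_0|\le C\Big(\frac1d+\frac1l\Big)(1+\mathcal G_0). \tag{3}
$$

*If also $d\le l^2$, then*

$$
|\mathcal G-\mathcal G_0|\le C\delta\,(1+\mathcal G_0),\qquad \delta:=\frac1{\sqrt d}+\frac{\sqrt d}{l}. \tag{4}
$$

*In particular, for fixed $\sigma>0$, Assumption 3.2 gives $\tilde{\mathcal G}/\mathcal G_0\to1$, and it gives $\mathcal G/\mathcal G_0\to1$ whenever $d=o(l^2)$.*

*Proof.* Condition on $(w,q)$ in (1) and take two moments. Appendix A contains the complete argument. ∎

Bound (3) is the conclusion of the original calculation, now with a rate. Bound (4) justifies discarding $R$. It applies, for example, when $d$ and $l$ are proportional.

### 4.2. Optimal attention temperature

**Theorem 4.3 (Optimal temperature).** *If $P,N>0$, the unique minimizer of $\mathcal G_0$ on $(0,\infty)$ is*

$$
\tau_{\mathrm{opt}}=\frac{2P}{N}
=\frac{2\operatorname{Tr}(AM_{11}^TF_1M_{11})}{\operatorname{Tr}\big(A(F_2M_{11}+M_{11}^TF_2^T)\big)}.
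$$

*If moreover the hypotheses of (4) hold, $\tau_{\mathrm{opt}}\ge\tau_0$ and $C\delta<1$, then*

$$
1+\mathcal G(\tau_{\mathrm{opt}})\le\frac{1+C\delta}{1-C\delta}\,\inf_{\tau\ge\tau_0}\big(1+\mathcal G(\tau)\big). \tag{5}
$$

*Proof.* Complete the square in (2) and apply (4) twice (Appendix C). ∎

### 4.3. Effect of the growth rates

The next result is not needed for either theorem. It shows that neither the relative form of the error nor the condition $d=o(l^2)$ is a loss caused by our proof.

**Proposition 4.4 (Range of validity).** *Let Assumptions 3.1, 3.2 and 4.1 hold, with $\sigma$ and $\tau$ fixed.*

*(i) Take zero means, identity covariances, $M_{11}=dI$, $v_{21}=0$, $v_{22}=1/d$ and $\tau=1$. Then*

$$
\begin{aligned}
\mathcal G/\mathcal G_0&\to1+\lambda&&\text{if } d/l^2\to\lambda\in(0,\infty],\\
\mathcal G-\mathcal G_0&\to\rho(1-\rho)^2&&\text{if } d/l\to\rho\in(0,\infty).
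\end{aligned}
$$

*(ii) For all admissible parameters, $\mathcal G-\mathcal G_0\to0$ if $d=o(l)$.*

*Proof.* Both parts follow from an exact expression for $\mathcal G$, derived in Appendix D. ∎

Thus Assumption 3.2 alone does not make (2) asymptotically exact for the full layer. The obstruction is the query's score against itself. In the example it has order $d^2$, and it enters every attention weight through $\bar s$.

## 5. Conclusion

The closed form of Demir and Doğan comes from the first two moments of a sum of independent scalar products. Fixing the task and query exposes this structure and removes the matrix moment calculations. The same scalars control the neglected terms and identify $d=o(l^2)$ as the sharp condition under which the formula describes the full layer.

## Appendix A. Characterization of the generalization error

We use two elementary facts about scalar Gaussians, proved in Appendix B. The first is the two-variable case of the formula of Isserlis (1918).

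**Lemma A.1.**

*(i) A centered jointly Gaussian pair $(\xi,\eta)$ with variances $\alpha,\beta$ and covariance $\gamma$ satisfies $\mathbb E[\xi^2\eta^2]=\alpha\beta+2\gamma^2$.*

*(ii) If $X_1,X_2,X_3$ are finite sums of squares of Gaussian variables, then $\mathbb E[X_1X_2X_3]\le15\,\mathbb EX_1\,\mathbb EX_2\,\mathbb EX_3$. The variables may be dependent, noncentered or constant.*

### A.1. The closed form

Let $t:=w^Tq$. Given $(w,q)$, the pairs $(\xi_i,\eta_i)$ with $i<l$ are i.i.d. centered Gaussian pairs, with variances and covariance

$$
\alpha=a^T\Sigma_xa+v_{22}^2\sigma^2,\qquad \beta=b^T\Sigma_xb,\qquad \gamma=a^T\Sigma_xb .
$$

By Lemma A.1(i),

$$
\begin{aligned}
\mathbb E[\tilde y\mid w,q]&=\theta\gamma,\\
\mathbb E[\tilde y^2\mid w,q]&=\frac{(l-1)(\alpha\beta+2\gamma^2)+(l-1)(l-2)\gamma^2}{l^2}
=\theta\Big(\gamma^2+\frac{\alpha\beta}{l}\Big).
\end{aligned} \tag{6}
$$

Here $\alpha$ depends only on $w$ and $\beta$ only on $q$, so they are independent. Define

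$$
L:=\sigma^2+\mathbb E(\gamma-t)^2+\frac{\mathbb E\alpha\,\mathbb E\beta}{l}. \tag{7}
$$

Since $y_l=t+\epsilon_l$ and $\epsilon_l$ is independent of everything else, (6) gives the exact identity

$$
\tilde{\mathcal G}=\theta L+\frac{\mathbb Et^2+\sigma^2}{l}. \tag{8}
$$

To evaluate $L$, note that $\mathbb E[qq^T]=A$, $\mathbb E[wa^T]\Sigma_x=F_2$ and $B':=\mathbb E[aa^T]=\hat B+v_{21}v_{21}^T$. Independence of $w$ and $q$ gives

$$
\begin{gathered}
\mathbb E\gamma^2=\frac{\operatorname{Tr}(AM_{11}^T\Sigma_xB'\Sigma_xM_{11})}{\tau^2},\qquad
\mathbb E[\gamma t]=\frac{\operatorname{Tr}(AF_2M_{11})}{\tau},\qquad
\mathbb Et^2=\operatorname{Tr}(AB),\\
\mathbb E\alpha=\operatorname{Tr}(B'\Sigma_x)+v_{22}^2\sigma^2,\qquad
\mathbb E\beta=\frac{\operatorname{Tr}(AM_{11}^T\Sigma_xM_{11})}{\tau^2}.
\end{gathered}
$$

So $L$ is exactly the closed form (2) with $B'$ in place of $\hat B$. That is,

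$$
L=\mathcal G_0+\Delta,\qquad
\Delta:=\mathbb E(v_{21}^T\Sigma_xb)^2+\frac{v_{21}^T\Sigma_xv_{21}}{l}\,\mathbb E\beta. \tag{9}
$$

This derives the formula. It remains to bound the small terms in (8) and (9), and the remainder $R$.

### A.2. Error of the reduced predictor

Write $\lesssim$ for an inequality up to a constant depending only on $c,c_1,c_2,c_3,\tau_0$. Put

$$
H:=1+L,\qquad \kappa:=\|v_{21}\|^2+v_{22}^2\lesssim d^{-2}.
$$

The assumptions and the formulas above give

$$
\|B'\|\lesssim\kappa,\qquad \mathbb E\beta\lesssim d^3,\qquad
d\,v_{22}^2\lesssim\mathbb E\alpha\lesssim\frac{d+\sigma^2}{d^2},\qquad d\lesssim\mathbb Et^2\lesssim d .
$$

The lower bound on $\mathbb E\alpha$ uses $B'\succeq\operatorname{Cov}(a)=v_{22}^2\Sigma_w$.

In particular $\|v_{21}\|^2\,\mathbb E\beta\lesssim d/l^2$, so Cauchy–Schwarz gives $0\le\Delta\lesssim d/l^2$. Also $d\,v_{22}^2\,\mathbb E\beta\lesssim\mathbb E\alpha\,\mathbb E\beta\le lH$ by (7). Hence

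$$
\mathbb E\gamma^2\lesssim\kappa\,\mathbb E\beta\lesssim\frac{lH}{d}+\frac d{l^2}. \tag{10}
$$

It follows that

$$
d\lesssim\mathbb Et^2\le2\,\mathbb E(\gamma-t)^2+2\,\mathbb E\gamma^2\lesssim\Big(1+\frac ld\Big)H+\frac d{l^2}.
$$

For large $l$ the last term is absorbed on the left, leaving $d/l\lesssim(1/l+1/d)H$. Now (8) and (9) yield

$$
|\tilde{\mathcal G}-\mathcal G_0|
=\Big|\Delta+\frac{\mathbb Et^2+\sigma^2-L}{l}\Big|
\lesssim\frac{d+H}{l}\lesssim\Big(\frac1l+\frac1d\Big)H .
$$

Finally, $\Delta\lesssim d/l^2\lesssim H/l$, so $H=1+\mathcal G_0+\Delta\le2(1+\mathcal G_0)$ for large $l$. This proves (3).

### A.3. Error of the full predictor

Assume $d\le l^2$. The vector $g:=\Sigma_x^{-1/2}(q-\mu_x)$ is standard Gaussian, and $\eta_l^2\le\beta\|g\|^2$ by Cauchy–Schwarz. Given $(w,q)$, the averages $\bar\xi$ and $\bar\eta$ are therefore Gaussian with second moments at most

$$
U:=\xi_l^2+\frac\alpha l\qquad\text{and}\qquad W:=\beta\,\frac{\|g\|^2+l}{l^2},
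$$

respectively. Also $(\xi_l\eta_l/l)^2\le UW$. Applying Lemma A.1(ii) conditionally to $\bar\xi^2,\bar\eta^2,1$, we obtain from (1)

$$
\mathbb ER^2\lesssim\mathbb E(a^T\mu_x)^2+\mathbb EU+\mathbb E[UW].
$$

Each of $U$, $\beta$ and $\|g\|^2+l$ is a sum of squares of affine functions of $(w,q)$, so the same lemma bounds $\mathbb E[UW]$. Since $\mathbb E(a^T\mu_x)^2+\mathbb E\xi_l^2\lesssim\kappa$, we get

$$
\begin{aligned}
\mathbb ER^2
&\lesssim\kappa+\frac{\mathbb E\alpha}{l}+\Big(\kappa\,\mathbb E\beta+\frac{\mathbb E\alpha\,\mathbb E\beta}{l}\Big)\frac{d+l}{l^2}\\
&\lesssim\frac Hd+\Big(1+\frac ld\Big)\frac{d+l}{l^2}\,H\;\le\;2\delta^2H .
\end{aligned}
$$

The second line uses (10), $d\le l^2$ and $H\ge1+\sigma^2$. We have $\tilde{\mathcal G}\lesssim H$ by Appendix A.2, and $\delta\le2$. Hence

$$
|\mathcal G-\tilde{\mathcal G}|\le2\sqrt{\tilde{\mathcal G}\;\mathbb ER^2}+\mathbb ER^2\lesssim\delta H .
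$$

Together with (3) and $1/d+1/l\le\delta$, this proves (4).

For fixed $\sigma>0$, we have $H\le(1+\sigma^{-2})L$. Thus $\Delta=o(L)$, and $\mathcal G_0\ge\sigma^2/2$ for large $l$. Dividing (3) and (4) by $\mathcal G_0$ gives the two limits in Theorem 4.2. ∎

## Appendix B. Proof of Lemma A.1

(i) The case $\alpha=0$ is trivial. Otherwise write $\eta=(\gamma/\alpha)\xi+\eta'$, where $\eta'$ is centered, independent of $\xi$, and has variance $\beta-\gamma^2/\alpha$. Since $\mathbb E\xi^4=3\alpha^2$, we get $\mathbb E[\xi^2\eta^2]=3\gamma^2+(\alpha\beta-\gamma^2)$.

(ii) Both sides are additive in each $X_j$, so we may take $X_j=g_j^2$ with $g_j$ Gaussian. Hölder's inequality bounds the left side by $\prod_j(\mathbb Eg_j^6)^{1/3}$. For $g\sim\mathcal N(m,s^2)$,

$$
\mathbb Eg^6=m^6+15m^4s^2+45m^2s^4+15s^6\le15(m^2+s^2)^3=15(\mathbb Eg^2)^3 .
$$

This proves the claim. ∎

## Appendix C. Analysis of the optimal temperature

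With $\tau_{\mathrm{opt}}=2P/N$, formula (2) reads

$$
\mathcal G_0(\tau)=\mathcal G_0(\tau_{\mathrm{opt}})+P\Big(\frac1\tau-\frac1{\tau_{\mathrm{opt}}}\Big)^2 .
$$

This proves the first claim of Theorem 4.3. For any $\tau\ge\tau_0$, applying (4) at $\tau_{\mathrm{opt}}$ and at $\tau$ gives

$$
\frac{1+\mathcal G(\tau_{\mathrm{opt}})}{1+C\delta}
\le1+\mathcal G_0(\tau_{\mathrm{opt}})
\le1+\mathcal G_0(\tau)
\le\frac{1+\mathcal G(\tau)}{1-C\delta},
$$

which proves (5). ∎

## Appendix D. Exact error and proof of Proposition 4.4

**An exact formula ---** Let $l\ge2$. Sorting (1) by degree in the pairs $(\xi_i,\eta_i)_{i<l}$ gives

$$
\hat y=r+\frac1l\sum_{i<l}\zeta_i+\frac1l\sum_{i,j<l}J_{ij}\xi_i\eta_j,
$$

where

$$
r:=a^T\mu_x+\frac{\xi_l(1+\theta\eta_l)}{l},\qquad
\zeta_i:=\Big(1-\frac{\eta_l}{l}\Big)\xi_i-\frac{\xi_l}{l}\eta_i,\qquad
J:=I_{l-1}-\frac{\mathbf 1\mathbf 1^T}{l}.
$$

Condition on $(w,q)$, which fixes $r$. The linear part is centered and uncorrelated with the quadratic part, by symmetry under negating all the pairs.

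Applying the same orthogonal matrix to $(\xi_i)_{i<l}$ and $(\eta_i)_{i<l}$ preserves their joint law, so we may diagonalize $J$. Its eigenvalues are $1$, with multiplicity $l-2$, and $1/l$. By Lemma A.1(i), the quadratic part has mean $\theta^2\gamma$ and variance $(l-2+l^{-2})(\alpha\beta+\gamma^2)/l^2$. Therefore

$$
\mathcal G=\sigma^2+\mathbb E(\theta^2\gamma-t+r)^2
+\frac{l-2+l^{-2}}{l^2}\,\mathbb E(\alpha\beta+\gamma^2)+\frac\theta l\,\mathbb E\zeta_1^2. \tag{11}
$$

**Part (i) ---** In the example, $\gamma=t$, $\xi_l=r=0$ and $\eta_l=d\|q\|^2$. Moreover $\mathbb E\gamma^2=d$, $\mathbb E\alpha=(d+\sigma^2)/d^2$ and $\mathbb E\beta=d^3$. Hence $\mathcal G_0=\sigma^2+d(d+\sigma^2)/l$. Using $\mathbb E\|q\|^4=d(d+2)$ in (11), we find

$$
\begin{aligned}
\mathcal G-\mathcal G_0={}&(1-\theta^2)^2d+\frac dl-\frac{2-l^{-2}}{l^2}\,d(d+\sigma^2+1)\\
&+\frac{\theta(d+\sigma^2)}{l}\Big(\frac1{d^2}-\frac2l+\frac{d(d+2)}{l^2}\Big).
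\end{aligned}
$$

If $d/l\to\rho$, the four terms tend to $0$, $\rho$, $-2\rho^2$ and $\rho^3$. If $d/l^2\to\lambda>0$, then $\mathcal G_0\sim d^2/l$, the first three terms are $o(d^2/l)$, and the last is asymptotic to $d^3/l^3$. Both limits follow.

**Part (ii) ---** Let $d\le l$, and allow constants to depend on $\sigma$. Appendix A and Lemma A.1(ii) give

$$
\begin{gathered}
\mathbb E\gamma^2+\mathbb Et^2\lesssim d,\qquad \mathbb E[\alpha\beta]\lesssim d^2,\qquad \mathbb E\eta_l^2\lesssim d^4,\\
\mathbb Er^2\lesssim\frac1{d^2}+\frac{d^2}{l^2},\qquad
\mathbb E\zeta_1^2\lesssim\frac1d+\frac{d^3}{l^2}\lesssim d .
\end{gathered}
$$

Put $f:=\theta^2\gamma-t$. Comparing (11) with (7) and (9) gives

$$
\mathcal G-\mathcal G_0=2\,\mathbb E[fr]+O(d/l+d^{-2}).
$$

By Cauchy–Schwarz, the part $a^T\mu_x+\xi_l/l$ of $r$ contributes $O(d^{-1/2})$ to $\mathbb E[fr]$.

For the remaining part, write $f=h^Tq$, where $h:=\theta^2M_{11}^T\Sigma_xa/\tau-w$ depends only on $w$. Since $\|\mathbb E[hh^T]\|\lesssim d^2\kappa+1\lesssim1$, Cauchy–Schwarz shows that $\mathbb Eh$ and $\mathbb E[(w^T\mu_x)h]$ have bounded norm. Consequently

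$$
\mathbb E[f\xi_l\mid q]=\big((\mathbb Eh)^Tq\big)\,v_{21}^T(q-\mu_x)-v_{22}\,\mathbb E[(w^T\mu_x)h]^Tq
$$

has mean square $O(d^{-2})$, by Lemma A.1(ii). As $\eta_l$ depends only on $q$, Cauchy–Schwarz gives $|\mathbb E[f\xi_l\eta_l]|/l\lesssim d^{-1}d^2/l=d/l$.

Altogether $|\mathcal G-\mathcal G_0|\lesssim d/l+d^{-1/2}$, which tends to zero when $d\to\infty$ and $d=o(l)$. ∎
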